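\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[The clamped plate without the curse of dimensionality]{A Feynman--Kac formula for clamped biharmonic equations and their solution without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the biharmonic equation with clamped boundary conditions can be solved on convex domains at a cost polynomial in the dimension, the aspect ratio of the domain and the reciprocal of the accuracy. Nothing is assumed about the solution or the smoothness of the boundary. The proof rests on a Feynman--Kac formula in which a Brownian particle changes sign at each visit to the boundary and restarts conditioned to avoid the supporting hyperplane. From it we obtain a Monte Carlo method that needs only values of the load and membership tests for the domain, deep networks of polynomial size that approximate the solution uniformly, and an error bound for the mixed residual method (MIM) whose hypotheses concern the data alone. In particular, loads in the spectral Barron space $\mathcal B^1$ are admissible in every dimension.
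\end{abstract}

\maketitle

\section{Introduction}

A mesh of fixed resolution in $\R^d$ has exponentially many cells, and this puts grid-based solvers for partial differential equations (PDEs) out of reach when $d$ is large. Neural network solvers are meant to escape this curse of dimensionality. Examples are physics-informed networks \cite{RPK}, the deep Ritz method \cite{EY} and, for equations of higher order, the mixed residual method (MIM) \cite{LZCC}. They can succeed only if data of low complexity produce a solution of low complexity, and this has to be proved for each boundary value problem.

One approach is regularity theory in Barron spaces \cite{Barron}. It works for certain second-order equations on the whole space and for Neumann problems on the cube \cite{CLLZ,LLW}. Bai, Gai and Lu \cite{BGL} recently took it up for the clamped biharmonic equation. They bound the error of MIM at dimension-independent rates under the hypothesis that the \emph{solution} lies in the spectral Barron space $\mathcal B^6$. Their sufficient condition on the data requires a smooth boundary and a load in $H^k$ with $k>2+d/2$, and the dependence of the constant on $d$ is not controlled. It thus remained open whether the clamped problem is free of the curse. A direct Barron theory faces a known obstacle, since Dirichlet conditions can destroy regularity in the ReLU Barron space already for the Laplacian \cite{EW,Woj}.

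The other approach is probabilistic. Grohs and Herrmann \cite{GH} and Beznea et al.\ \cite{BCLPZ} turned the walk on spheres \cite{Muller} into deep networks of polynomial size for the Poisson equation. This requires the solution to be an expectation. For the biharmonic equation such a formula is classical when $u$ and $\Delta u$ are prescribed, because the problem then splits into two Poisson equations. Helms \cite{Helms}, who treated that case in 1967, noted that no treatment was available for the more important case of a prescribed normal derivative. The closest result we know is due to Vanderbei \cite{Van}. He solved the \emph{lattice} Dirichlet problem by a weighted sum over the successive boundary visits of a Markov chain, made convergent by Borel summation. There are also signed pseudo-processes in one dimension \cite{Nish} and random walk methods built on mean value relations \cite{SS}. To our knowledge, none of these gives a cost bound polynomial in $d$.

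In this work we give a probabilistic formula for the clamped problem on an arbitrary bounded convex domain, and use it to remove the curse of dimensionality. The problem has no comparison principle, and its Green function may change sign. Nevertheless, the boundary values of $\Delta u$ satisfy an equation $(I+M)\Delta u=Tf$ in which $M$ is a \emph{Markov} operator. The powers of $M$ can therefore be sampled with no growth of the variance. Moreover, the spectrum of $M$ on square-integrable harmonic functions is separated from $-1$ by a gap that does not depend on $d$. These two facts lead to a Monte Carlo method of polynomial cost, to deep networks of polynomial size, and to an error bound for MIM that needs no hypothesis on the solution.

Section \ref{se2} states the results. Section \ref{se3} proves the representation formula, and Section \ref{se4} analyses its simulation. Section \ref{se5} treats network approximation and MIM. A general lemma on networks is proved in the appendix.

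\section{Set-up and main results}\label{se2}

\subsection{Set-up of the PDE and MIM}
Let $d\ge2$, and let $B_r$ be the open ball of radius $r$ about the origin. Throughout, $\Omega\subset\R^d$ is an open convex set with
\[
B_{1/\kappa}\subset\Omega\subset B_1 .
\]
Every bounded convex domain has this form after a translation and a dilation. For a cube, $\kappa=\sqrt d$. We write $\Gamma=\partial\Omega$, $S$ for the surface measure, $\bn$ for the outer unit normal, and
\[
\rho(x)=\dist(x,\R^d\setminus\Omega),\qquad p(x)=\inf\{s>0:x\in s\Omega\}.
\]
The gauge $p$ is convex and $\kappa$-Lipschitz. The letter $C$ denotes absolute constants, which may change from line to line and never depend on $d$ or $\Omega$.

Let $f$ be a Borel function on $\Omega$ with $|f|\le1$. We study the weak solution $u\in H_0^2(\Omega)$ of
\begin{equation}\label{eq:pde}
\Delta^2u=f\quad\text{in }\Omega,\qquad u=\partial_{\bn}u=0\quad\text{on }\Gamma,
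\end{equation}
and extend it by zero. Nonhomogeneous clamped data given by a function $g\in C^4(\overline\Omega)$ reduce to \eqref{eq:pde} on passing to $u-g$ and $f-\Delta^2g$.

Since $|\Omega|$ may be exponentially small, we use normalized norms. Thus $\|\cdot\|$, $(\cdot,\cdot)$ and $\|\cdot\|_\Gamma$ refer to $L^2$ of the uniform \emph{probability} measures on $\Omega$ and on $\Gamma$. With this normalization the MIM loss of \cite{BGL} is
\begin{equation}\label{eq:loss}
\mathcal L(\varphi_0,\varphi_1)=\|\Delta\varphi_1-f\|^2+\|\Delta\varphi_0-\varphi_1\|^2+\lambda\big(\|\varphi_0\|_\Gamma^2+\|\partial_{\bn}\varphi_0\|_\Gamma^2\big).
\end{equation}
The empirical loss $\mathcal L_n$ replaces each integral by an average over $n$ independent uniform points of $\Omega$ or $\Gamma$. We measure the error by
\[
\mathcal E(\varphi_0,\varphi_1)=\|\varphi_0-u\|^2+\|\nabla(\varphi_0-u)\|^2+\|\Delta(\varphi_0-u)\|^2+\|\varphi_1-\Delta u\|^2+\|\Delta\varphi_1-f\|^2 .
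\]

\subsection{Neural networks}
As in \cite{BGL}, the activation is $\sigma(s)=\max\{s,0\}^3$, but our networks are deep. A \emph{network with $m$ neurons} computes $m$ numbers in succession. Each is $\sigma$ applied to an affine function of the input and the earlier neurons, and the output is an affine function of the input and all neurons. Such a function is of class $C^2$. Our hypothesis class is
\[
\mathcal F_m(\Lambda)=\{\varphi:\ \varphi\text{ is a network with $m$ neurons, and }|\varphi|,|\nabla\varphi|,|\Delta\varphi|\le\Lambda\text{ on }\overline\Omega\}.
\]
No bound is placed on the individual weights. The complexity of the data is measured as follows.

\begin{definition}
A \emph{program of length $m$} is a list of $m$ real variables, the last being the output. Each variable is an input coordinate, a constant, the sum or product of two earlier variables, or $\mathbf 1_{\{s>0\}}$ for an earlier variable $s$. We denote by $m_\Omega(\delta)$ the least length of a program that is within $\delta$ of $p$ on $B_2$, and by $m_f(\delta)$ the least length of a program that is within $\delta$ of $f$ on $\Omega$.
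\end{definition}

\begin{remark}\label{rem:data}
A network with activation ReLU or $\sigma$ and $m\ge d$ nonzero weights is a program of length $Cm$. For a polytope with $k$ facets, $m_\Omega(\delta)\le Cdk$. For a centred ellipsoid, bisection gives $m_\Omega(\delta)\le C(d^2+\log(\kappa/\delta))$. The gauge of an intersection is the maximum of the gauges.

Suppose that $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$ has spectral Barron norm $\|f\|_{\mathcal B^1}=\int(1+|\xi|^2)^{1/2}|\hat f|\,d\xi\le1$. Then $f$ is $1$-Lipschitz, and $m_f(\delta)\le(d/\delta)^C$ for $\delta<1$. To see this, discard the frequencies $|\xi|>4/\delta$, sample $(d/\delta)^C$ cosines from the rest, apply Hoeffding's inequality on a $\delta^2/C$-net of $B_1$, and replace each cosine by a Taylor polynomial of degree $C/\delta$.
\end{remark}

\subsection{Main results}
All Brownian motions have generator $\Delta$. Let $\Gamma_\eta$ be the set of points of $\Gamma$ that lie on the boundary of an open ball of radius $\eta$ contained in $\Omega$, and let $\Gamma_*=\bigcup_{\eta>0}\Gamma_\eta$. At $y\in\Gamma_*$ there is a unique inner unit normal $\nu_y$. By convexity, the affine function $\ell_y(z)=\nu_y\cdot(z-y)$ is positive in $\Omega$.

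An \emph{excursion from $y\in\Gamma_*$} is the path
\begin{equation}\label{eq:exc}
t\longmapsto y+|\beta_t|\,\nu_y+b_t ,
\end{equation}
stopped at the first positive time at which it is outside $\Omega$. Here $\beta$ and $b$ are independent Brownian motions in $\R^3$ and in $\nu_y^\perp$, both started at $0$.

Now define a process $X$ with law $\Pp_x$. It starts at $x\in\Omega$ at time $\tau_0=0$ and moves as a Brownian motion until it reaches $\Gamma$, at time $\tau_1$. For each $j\ge1$ it then performs an excursion from $X_{\tau_j}$, which ends at time $\tau_{j+1}$. We shall see that almost surely $X_{\tau_j}\in\Gamma_*$ and $\tau_j<\tau_{j+1}<\infty$. Finally, put
\[
\gamma=\frac1{1+4\kappa^2},\qquad c_{N,j}=2^{-N}\sum_{i=j}^N\binom Ni\in[0,1].
\]

\begin{theorem}[Representation]\label{thm1}
For $N\ge0$ and $x\in\Omega$ let
\begin{align*}
u_N(x)&=\E_x\sum_{j=0}^N(-1)^jc_{N,j}\int_{\tau_j}^{\tau_{j+1}}\min\{t,\tau_1\}\,f(X_t)\,dt,\\
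v_N(x)&=-\E_x\sum_{j=0}^N(-1)^jc_{N,j}\int_{\tau_j}^{\tau_{j+1}}f(X_t)\,dt .
\end{align*}
Then $u_N\in H^2(\Omega)\cap H_0^1(\Omega)$, $\Delta u_N=v_N$ and $\|\Delta u-v_N\|\le e^{-\gamma N}/(2d)$. Moreover, for all $x\in\Omega$,
\[
|u(x)-u_N(x)|\le\frac8\gamma\,\rho(x)\,e^{-\gamma N/(2d)},\qquad
|\Delta u(x)-v_N(x)|\le\frac4\gamma\,\rho(x)^{-1/4}e^{-\gamma N/(2d)} .
\]
\end{theorem}

The $c_{N,j}$ are the weights of Euler summation. In that sense of summation, the theorem says
\[
u(x)=\sum_{j\ge0}(-1)^j\,\E_x\int_{\tau_j}^{\tau_{j+1}}\min\{t,\tau_1\}\,f(X_t)\,dt .
\]
The term $j=0$ is the classical solution of the problem with $u=\Delta u=0$ on $\Gamma$.

In the remaining theorems $0<\eps<1/2$ and $L=\log(d\kappa/\eps)$. The \emph{cost} of an algorithm counts real arithmetic operations, square roots, comparisons, uniform or Gaussian random numbers, evaluations of $f$, and tests of whether a point lies in $\Omega$.

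\begin{theorem}[Monte Carlo method]\label{thm2}
There is a randomized algorithm which, given $\kappa$, $\eps$ and $x\in\Omega$, approximates $u(x)$ with root mean square error at most $\eps$ at cost at most
\[
\eps^{-2}(d\kappa L)^C .
\]
Given also $\rho_0\in(0,\rho(x)]$, it does the same for $\Delta u(x)$, with $L+\log(1/\rho_0)$ in place of $L$.
\end{theorem}

\begin{theorem}[Network approximation]\label{thm3}
There is a network $\Phi$ with $\sup_\Omega|\Phi-u|\le\eps$ whose number of neurons is at most
\[
\eps^{-2}(d\kappa L)^C\Big[m_\Omega\big(e^{-CdL}\big)+m_f\big(\eps(d\kappa)^{-C}\big)\Big].
\]
\end{theorem}

\begin{theorem}[Error of MIM]\label{thm4}
There are absolute constants $C_1,C_2,C_3$ with the following property. Assume that $f$ is also $1$-Lipschitz, and let
\[
\Lambda=(d\kappa/\eps)^{C_1},\quad\lambda=\Lambda^4,\quad
m\ge\Lambda^{C_2}\big[m_\Omega(\Lambda^{-C_2d})+m_f(\Lambda^{-C_2})\big],\quad n\ge m^{C_3}.
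\]
Let $(\varphi_0^*,\varphi_1^*)$ depend measurably on the sample and minimize $\mathcal L_n$ over $\mathcal F_m(\Lambda)^2$ up to an error $\eps^2$. Then
\[
\E\,\mathcal E(\varphi_0^*,\varphi_1^*)\le C\eps^2 .
\]
\end{theorem}

Suppose that $m_\Omega(\delta)$ is polynomial in $d$, $\kappa$ and $\log(1/\delta)$, and that $m_f(\delta)$ is polynomial in $d$ and $1/\delta$. These are the analogues of the hypotheses of \cite{GH} for the Poisson equation. Then the network sizes, the penalty and the sample size in Theorems \ref{thm3} and \ref{thm4} can all be taken polynomial in $d$, $\kappa$ and $1/\eps$. By Remark \ref{rem:data}, this covers every load with $\|f\|_{\mathcal B^1}\le1$ on balls, cubes, and polytopes with polynomially many facets.

\section{Solution representation and its convergence}\label{se3}

In this section we construct the excursions, identify their transition operator with a self-adjoint operator on harmonic functions, and locate its spectrum.

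\subsection{Convex domains and excursions}
Let $W$ be a Brownian motion started at $x\in\Omega$, with exit time $\tau$. The Poisson and Green operators are
\[
K\phi(x)=\E\,\phi(W_\tau),\qquad GF(x)=\E\int_0^\tau F(W_t)\,dt ,
\]
so that $-\Delta GF=F$. We use three classical facts.
\begin{itemize}
\item On a bounded convex domain, $G$ maps $L^2$ into $H^2\cap H_0^1$ \cite[Thm.~3.2.1.2]{Gri}.
\item On a bounded Lipschitz domain, harmonic measure and $S$ have the same null sets \cite{Dah}. A bounded harmonic function has nontangential limits $\phi$ almost everywhere and equals $K\phi$ \cite{HW}.
\item By \cite[\S3.4]{GT}, applied on an inscribed cube,
\begin{equation}\label{eq:grad}
|\nabla F(x)|\le d^2r^{-1}\sup_{x+B_r}|F|+r\sup_{x+B_r}|\Delta F| .
\end{equation}
\end{itemize}
Also, since $|\Omega|\le|B_1|$, the mean value property gives
\begin{equation}\label{eq:mean}
|h(x)|\le\rho(x)^{-d/2}\|h\|\qquad\text{for harmonic }h .
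\end{equation}

\begin{lemma}\label{lem:geo}
In $\Omega$ we have $(1-p)/\kappa\le\rho\le1-p$, $G1\le\min\{\rho,1/(2d)\}$ and $G(\rho^{-1/2})\le2\rho$. If $F$ is bounded, then $GF$ is Lipschitz. Moreover, for $\eta>0$,
\[
S(\Gamma)\le d\kappa|\Omega|,\qquad|\{0<\rho<\eta\}|\le d\kappa\eta|\Omega|,\qquad S(\Gamma\setminus\Gamma_\eta)\le d\kappa\eta\,S(\Gamma).
\]
\end{lemma}

\begin{proof}
The lower bound for $\rho$ holds because $p$ is $\kappa$-Lipschitz, and the upper bound follows by moving radially to $\Gamma$. The function $\rho$ is concave, and $|\nabla\rho|=1$ almost everywhere in $\Omega$. Hence $-\Delta\Psi(\rho)\ge-\Psi''(\rho)$ for increasing $\Psi$. The choices $\Psi(s)=s-s^2/2$ and $\Psi(s)=2s-\frac43s^{3/2}$, and the barrier $(1-|x|^2)/(2d)$, give the bounds for $G$. The Lipschitz property then follows from \eqref{eq:grad}.

Since $x\cdot\bn\ge1/\kappa$ on $\Gamma$, the divergence theorem bounds $S(\Gamma)$. For the last two estimates we may assume $\kappa\eta<1$. The convex set $D=\{\rho\ge\eta\}$ contains $(1-\kappa\eta)\overline\Omega$, which gives the volume bound. The nearest point projection onto $D$ is $1$-Lipschitz and maps $\Gamma_\eta$ onto $\partial D$. Therefore $S(\Gamma_\eta)\ge S(\partial D)\ge(1-\kappa\eta)^{d-1}S(\Gamma)$. This last inequality is due to Sch\"utt and Werner \cite{SW}.
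\end{proof}

Let $\ell$ be affine and positive in $\Omega$, and let $z\in\Omega$. We denote by $\Pp_z^\ell$ the law on stopped paths that has density $\ell(W_\tau)/\ell(z)$ with respect to Brownian motion from $z$. Then
\begin{equation}\label{eq:doob}
\E_z^\ell\Big[\phi(X_\tau)+\int_0^\tau F(X_t)\,dt\Big]=\frac{K(\ell\phi)(z)+G(\ell F)(z)}{\ell(z)} .
\end{equation}
The three-dimensional Bessel process is the Doob transform of Brownian motion on a half-line by the identity function \cite{RY}. So for $\ell=\ell_y$, the measure $\Pp_z^\ell$ is the law of \eqref{eq:exc} with $|\beta_0|=\ell_y(z)$ and $b_0=z-y-\ell_y(z)\nu_y$. This description also makes sense for $z=y$, where it gives the excursion. For $y\in\Gamma_*$ we set
\[
M\phi(y)=\E_y^{\ell_y}\phi(X_\tau),\qquad TF(y)=\E_y^{\ell_y}\int_0^\tau F(X_t)\,dt ,
\]
and we let both vanish on the null set $\Gamma\setminus\Gamma_*$.

\begin{lemma}\label{lem:exc}
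Let $y\in\Gamma_\eta$. Under $\Pp_z^{\ell_y}$ with $z\in\Omega\cup\{y\}$, we have $\tau>0$ almost surely and $\E\tau\le2/d$. If $\phi,F$ are Borel with $|\phi|,|F|\le1$, then for $z\in\Omega$,
\begin{equation}\label{eq:cont}
\Big|\E_z^{\ell_y}\Big[\phi(X_\tau)+\int_0^\tau F(X_t)\,dt\Big]-M\phi(y)-TF(y)\Big|\le\frac{Cd}\eta\,\frac{|z-y|}{\sqrt{\ell_y(z)}} .
\end{equation}
\end{lemma}

\begin{proof}
Write $\ell=\ell_y$, and let $X$ be the path \eqref{eq:exc} without stopping. The process $|X_t-y|^2-2(d+2)t$ is a martingale, so $\E\tau\le2/(d+2)$.

In the half-space $\{\ell>0\}$ put $\Theta(x)=|x-y|^2/\ell(x)$. The interior ball at $y$ is $\{\Theta<2\eta\}$. The generator of $X$ maps $\Theta$ to $\ell^{-1}\Delta(\ell\Theta)=2d/\ell$, and $\E|\beta_t|^{-1}\le(\pi t)^{-1/2}$. Stop $X$ when it is first outside the ball. It\^o's formula and Fatou's lemma give, for any starting point $z$ in the half-space,
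\begin{equation}\label{eq:early}
\Pp(\tau\le s)\le\frac{\Theta(z)+3d\sqrt s}{2\eta}.
\end{equation}
If $z=y$, apply this from a time $s_0>0$ onwards. By scaling, $\E\,\Theta(X_{s_0})$ is a finite multiple of $\sqrt{s_0}$. Letting $s_0\to0$ gives \eqref{eq:early} with $\Theta(y):=0$. In particular $\tau>0$.

Let $\Upsilon(z)$ be the expectation in \eqref{eq:cont}, so that $|\Upsilon|\le2$. We may assume $\Theta(z)\le1$. Take $s=|z-y|$, and note that $s\le\Theta(z)$. For both starting points $z'\in\{z,y\}$, the Markov property gives
\[
\big|\Upsilon(z')-\E_{z'}^{\ell}[\Upsilon(X_s);X_s\in\Omega]\big|\le s+3\Pp_{z'}^\ell(\tau\le s).
\]
The two laws of $(\beta_s,b_s)$ are Gaussian with covariance $2sI$, and their means are at distance $s$. Their densities therefore differ by at most $\sqrt s$ in $L^1$. Together with \eqref{eq:early}, this gives $|\Upsilon(z)-\Upsilon(y)|\le Cd\eta^{-1}\Theta(z)^{1/2}$.
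\end{proof}

The right side of \eqref{eq:cont} tends to zero for $z=ty$, $t\uparrow1$. By \eqref{eq:doob}, the functions $M\phi$ and $TF$ are therefore Borel, and the endpoint of an excursion avoids any given $S$-null set almost surely. Thus the process of Section \ref{se2} is well defined, and for $j\ge1$,
\begin{equation}\label{eq:chain}
\E_x\phi(X_{\tau_j})=KM^{j-1}\phi(x),\qquad\E_x\int_{\tau_j}^{\tau_{j+1}}f(X_t)\,dt=KM^{j-1}Tf(x).
\end{equation}

\subsection{The transition operator}
For $v\in L^2(\Omega)$ let $w\in H_0^1(\Omega)^d$ solve $\Delta w=\nabla v$, and put
\[
Av=v-\dv w .
\]
Then $I-A$ is the Cosserat, or Uzawa, operator known from the Stokes problem; see \cite{Cro}. If $w'$ corresponds to $v'$, then $(v',\dv w)=(\nabla w',\nabla w)$. Integration by parts also gives
\begin{equation}\label{eq:divcurl}
\|\nabla w\|^2=\|\dv w\|^2+\sum_{i<j}\|\partial_jw_i-\partial_iw_j\|^2 .
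\end{equation}
Hence $A$ is self-adjoint and $0\le A\le I$. Its range lies in the space $\mathcal H$ of harmonic functions in $L^2(\Omega)$. The clamped condition enters as follows: since $\nabla u\in H_0^1(\Omega)^d$, the field belonging to $v=\Delta u$ is $w=\nabla u$, and so
\begin{equation}\label{eq:kernel}
A\Delta u=0 .
\end{equation}

The next lemma is the central step. For $w=\nabla u$, the auxiliary function in its proof is $\ell\Delta u-2\nabla\ell\cdot\nabla u$. This combination is familiar from Duffin's reflection principle \cite{Duf}.

\begin{lemma}\label{lem:key}
For bounded Borel functions $\phi$ on $\Gamma$ and $F$ on $\Omega$,
\[
2A(K\phi-GF)=K(\phi+M\phi-TF).
\]
\end{lemma}

\begin{proof}
Both sides are continuous in $L^2(\Omega)$ under bounded pointwise convergence of $\phi$. By the monotone class theorem we may assume $\phi\in C^\infty(\R^d)$. Then $v=K\phi-GF=\phi+G(\Delta\phi-F)$ is Lipschitz. Hence $w=-G\nabla v$ is Lipschitz and lies in $H^2\cap H_0^1\cap C^1(\Omega)$. In particular, $Av$ is a bounded harmonic function.

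Fix $y\in\Gamma_*$ and consider $\psi=\ell_yv-2\nu_y\cdot w$. It is continuous on $\overline\Omega$, it equals $\ell_y\phi$ on $\Gamma$, and
\[
\Delta\psi=\ell_y\Delta v+2\nu_y\cdot\nabla v-2\nu_y\cdot\Delta w=\ell_yF .
\]
So $\psi=K(\ell_y\phi)-G(\ell_yF)$. By \eqref{eq:doob} and \eqref{eq:cont},
\begin{equation}\label{eq:limit}
v(ty)-\frac{2\,\nu_y\cdot w(ty)}{\ell_y(ty)}\longrightarrow M\phi(y)-TF(y)\qquad(t\uparrow1).
\end{equation}

Since $w\in H^2\cap H_0^1$, the trace of $\nabla w$ has no tangential part. It thus has the form $\partial_jw_i=a_i(y)(\nu_y)_j$ for some vector field $a$ on $\Gamma$. For almost every $y$, the function $t\mapsto\nabla w(ty)$ converges to this trace as $t\uparrow1$, because $H^1$ functions are absolutely continuous on almost every radius. For such $y$, integration along the radius gives $w(ty)/\ell_y(ty)\to a(y)$. Also $\dv w(ty)\to\nu_y\cdot a(y)$.

Now \eqref{eq:limit} reads $\phi-2\nu\cdot a=M\phi-TF$. The radial limits of $2Av$ are therefore
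\[
2\phi-2\nu\cdot a=\phi+M\phi-TF\qquad\text{almost everywhere.}
\]
Radial approach is nontangential by Lemma \ref{lem:geo}, and the result follows.
\end{proof}

\subsection{Coercivity}
Lemma \ref{lem:key} shows that $KM=(2A-I)K$. A lower bound for $A$ on $\mathcal H$ thus keeps the spectrum of $M$ away from $-1$. The link between such bounds and conjugate harmonic forms goes back to Horgan and Payne \cite{HP}; see \cite{Cos} for all dimensions. We need a constant that is explicit in $d$.

\begin{lemma}\label{lem:gap}
For all $h\in\mathcal H$ we have $(Ah,h)\ge\gamma\|h\|^2$.
\end{lemma}

\begin{proof}
The dilates $h(t\,\cdot)$ converge to $h$ in $L^2$ as $t\uparrow1$, so we may assume that $h$ is harmonic near $\overline\Omega$. The function
\[
H(x)=\int_0^1s^{d-3}\big(h(sx)-h(0)\big)\,ds
\]
is harmonic and satisfies $x\cdot\nabla H+(d-2)H=h-h(0)$. Integrate Rellich's identity
\[
\dv\big(x|\nabla H|^2-2(x\cdot\nabla H)\nabla H\big)=(d-2)|\nabla H|^2
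\]
over $t\Omega$, where $0<t\le1$. Since $\int_{t\Gamma}\partial_{\bn}H\,dS=0$ and $\int_{t\Gamma}H\partial_{\bn}H\,dS=\int_{t\Omega}|\nabla H|^2dx$, we get
\[
\int_{t\Gamma}(x\cdot\bn)|\nabla H|^2dS=2\int_{t\Gamma}h\,\partial_{\bn}H\,dS-(d-2)\int_{t\Omega}|\nabla H|^2dx\le2\int_{t\Gamma}|h||\nabla H|\,dS .
\]
On $t\Gamma$ we have $x\cdot\bn\ge t/\kappa$ and $|x|\le t$. The Cauchy--Schwarz inequality therefore gives
\[
\int_{t\Gamma}(x\cdot\bn)|x|^2|\nabla H|^2dS\le4\kappa^2\int_{t\Gamma}(x\cdot\bn)h^2dS .
\]
As $dx=t^{-1}(x\cdot\bn)\,dS\,dt$, we conclude that $\||x|\nabla H\|\le2\kappa\|h\|$.

Put $\omega_{ij}=x_j\partial_iH-x_i\partial_jH$. Then $\sum_j\partial_j\omega_{ij}=\partial_ih$ and $\sum_{i<j}\omega_{ij}^2\le|x|^2|\nabla H|^2$. Let $w$ be the field belonging to $h$, and let $D=\|\nabla w\|^2$. Then
\[
D=(h,\dv w)=\sum_{i<j}(\omega_{ij},\partial_jw_i-\partial_iw_j).
\]
Applying the Cauchy--Schwarz inequality to both expressions and using \eqref{eq:divcurl}, we obtain
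\[
D\|h\|^2\ge D^2+\frac{D^2}{4\kappa^2}.
\]
Thus $D\le(1-\gamma)\|h\|^2$. Since $(Ah,h)=\|h\|^2-D$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}
\begin{proof}[Proof of Theorem \ref{thm1}]
Put $v=\Delta u$ and $\tilde v_k=-(I-A)^kGf$. By Lemma \ref{lem:key}, $AGf=\frac12KTf$ and $(I-A)K=\frac12K(I-M)$. Hence
\begin{equation}\label{eq:incr}
\tilde v_{k+1}-\tilde v_k=-A\tilde v_k=\frac12K\Big(\frac{I-M}2\Big)^kTf .
\end{equation}
We have $\sum_{k<N}2^{-k-1}\binom k{j-1}=c_{N,j}$, since both sides are the probability of at least $j$ heads in $N$ fair tosses. Summing \eqref{eq:incr} and using \eqref{eq:chain} gives
\[
\tilde v_N=-Gf-\sum_{j=1}^N(-1)^jc_{N,j}KM^{j-1}Tf=v_N .
\]
In particular $|v_N|\le N+1$. The Markov property before time $\tau_1$ and Fubini's theorem give $u_N=-Gv_N$, because $\int_0^{\tau_1}\mathbf 1_{\{s<t\}}ds=\min\{t,\tau_1\}$.

The function $v_0-v$ lies in $\mathcal H$, and $v$ is orthogonal to $\mathcal H$ since $u\in H_0^2(\Omega)$. So $\|v_0-v\|\le\|v_0\|\le1/(2d)$. By \eqref{eq:kernel} we have $v_N-v=(I-A)^N(v_0-v)$, and Lemma \ref{lem:gap} gives $\|v_N-v\|\le e^{-\gamma N}/(2d)$.

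We now bound the increment \eqref{eq:incr} in two ways. It is at most $1/d$ in absolute value, because $M$ is Markov and $|Tf|\le2/d$. It also equals the harmonic function $-A(v_k-v)$, to which \eqref{eq:mean} applies. Using $\min\{1,s\}\le s^{1/(2d)}$, we get
\[
|v_{k+1}-v_k|\le\frac1d\min\{1,\rho^{-d/2}e^{-\gamma k}\}\le\frac1d\,\rho^{-1/4}e^{-\gamma k/(2d)} .
\]
Summation over $k\ge N$ gives the pointwise bound for $v-v_N$. Finally $u-u_N=-G(v-v_N)$, and $G(\rho^{-1/4})\le2\rho$ by Lemma \ref{lem:geo}.
\end{proof}

The case $N=0$ and \eqref{eq:grad} give the following bounds in $\Omega$:
\begin{equation}\label{eq:apriori}
|u|\le C\kappa^2\rho,\quad|\nabla u|\le Cd^2\kappa^2,\quad|\Delta u|\le C\kappa^2\rho^{-1/4},\quad|\nabla\Delta u|\le Cd^2\kappa^2\rho^{-5/4}.
\end{equation}
In fixed dimension, stronger boundary estimates on convex domains are known \cite{MM}. What we need from \eqref{eq:apriori} is the dependence on $d$.

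\begin{remark}
For $\Omega=B_1$ and $f=1$ the formula can be checked directly. Here $G1=(1-|x|^2)/(2d)$ and $Gx_1=x_1(1-|x|^2)/(2d+4)$, so \eqref{eq:doob} gives $T1=2/(d(d+2))$. For $N\ge1$ we obtain $v_N=-G1+1/(d(d+2))$. This is the Laplacian of the exact solution $(1-|x|^2)^2/(8d(d+2))$.
\end{remark}

\section{Error bounds for the random walk}\label{se4}

We simulate $X$ by a tilted walk on spheres. The difficulty is that the normal of a general convex domain is discontinuous, so a small error in an exit point may change the next excursion completely. We show that this is unlikely once the error is exponentially small. Such precision is affordable, since its cost is logarithmic.

\subsection{The algorithm}
Fix $0<\theta\le(20d\kappa)^{-1}$ and put
\[
\eta=\theta^{d+2},\quad\delta=\eta^{20},\quad N=\lceil4d\gamma^{-1}\log(1/\theta)\rceil,\quad J=\lceil200d\kappa^2\log(1/\delta)\rceil .
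\]
In this section $Q$ denotes quantities bounded by $(d\kappa\log(1/\theta))^C$. Let $\hat p$ be a Borel function with $|\hat p-p|\le\delta$ on $B_2$, and set
\[
r(z)=\frac{\max\{1-\hat p(z)-\delta,\,0\}}{2\kappa}.
\]
By Lemma \ref{lem:geo}, $r\le\rho/2$ on $B_1$, and $r\ge\rho/(4\kappa)$ wherever $\rho\ge4\delta$.

Let $\ell$ be affine. A \emph{tilted step} from $z$ with increment $\xi$ draws $\upsilon$ uniformly from $[0,1]$. It returns $z+\xi$ if $\ell(z+\xi)>2\upsilon\ell(z)$, and $z-\xi$ otherwise. Suppose that $\xi$ has a symmetric law and $\ell(z\pm\xi)>0$. Then the result has density $\ell(\cdot)/\ell(z)$ with respect to the law of $z+\xi$.

Let $\xi_k$ be uniform on the unit sphere. Let $\xi_k'$ be a uniform point of $B_1$ multiplied by the square root of a uniform number in $[0,1]$. The density of $\xi'_k$ is $2d$ times the Green function of $B_1$ with pole $0$. All random draws are independent.

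A \emph{leg from $(z,\ell)$} starts at $Z_0=z$. For $0\le k<J$ it sets $r_k=r(Z_k)$, and obtains $Z_{k+1}$ and $Z_k'$ by tilted steps from $Z_k$ with increments $r_k\xi_k$ and $r_k\xi_k'$. Its \emph{score} is
\[
\sum_{k<J}\frac{r_k^2}{2d}\,f(Z_k').
\]
If $z\in\Omega$, all these points lie in $\Omega$, whatever $\ell$ is. From the endpoint $Z=Z_J$ we compute the \emph{restart} $(\hat z,\hat\ell)$ by
\begin{equation}\label{eq:restart}
\hat z=(1-\eta^4)Z,\qquad\hat\ell(x)=1+\eta^5-\hat a\cdot x,\qquad\hat a_i=\frac{\hat p(Z+\eta^7e_i)-\hat p(Z)}{\eta^7}.
\end{equation}

To estimate $\Delta u(x)$, run legs $0,\dots,N$. Leg $0$ is from $(x,1)$, and each later leg is from the restart of the previous one. With $F_j$ the score of leg $j$, put
\[
\hat v(x)=-\sum_{j=0}^N(-1)^jc_{N,j}F_j .
\]
To estimate $u(x)$, run one leg from $(x,1)$, take an independent copy of $\hat v$ for each $k$, and put
\[
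\hat u(x)=-\sum_{k<J}\frac{r_k^2}{2d}\,\hat v(Z_k').
\]
We set $\hat u(x)=0$ if $|x|\ge1$ or $r(x)=0$. Thus $\hat u=0$ outside $\Omega$. Both estimators are bounded by $Q$, and both use at most $Q$ operations and evaluations of $\hat p$ and $f$.

\subsection{Bounds for one leg}
The logarithmic step count in the next proof is the usual one for the walk on spheres in a convex domain; see \cite{BB,BCLPZ}.

\begin{lemma}\label{lem:leg}
Let $z\in\Omega$, and let $\ell$ be affine with $0<\ell\le3\kappa\eta^{-4}\ell(z)$ in $\Omega$. A leg from $(z,\ell)$ can be coupled with a path of law $\Pp_z^\ell$ so that $\Pp(|Z_J-X_\tau|>\eta^7)\le Cd\kappa\eta$. Its expected score is within $C\kappa\eta$ of $\E_z^\ell\int_0^\tau f(X_t)\,dt$.
\end{lemma}

\begin{proof}
Put $\vartheta_0=0$ and $Z_k=X_{\vartheta_k}$, where $\vartheta_{k+1}$ is the first time $t\ge\vartheta_k$ with $|X_t-Z_k|=r(Z_k)$. Apply \eqref{eq:doob} in each of these balls. It shows that $(Z_k)$ has the law of the leg, and that the expected score is $\E_z^\ell\int_0^{\vartheta_J}f(X_t)\,dt$.

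First let $\ell=1$. By convexity, for each $x\in\Omega$ there is a unit vector $e$ with $\rho(x+\xi)\le\rho(x)+e\cdot\xi$ whenever $x+\xi\in\Omega$. Also $\sqrt{1+s}+\sqrt{1-s}\le2-s^2/4$ for $|s|\le1$. Hence, on $\{\rho(Z_k)\ge4\delta\}$,
\[
\E\big[\rho(Z_{k+1})^{1/2}\,\big|\,Z_k\big]\le\Big(1-\frac1{128d\kappa^2}\Big)\rho(Z_k)^{1/2}.
\]
Let $k_*$ be the first $k$ with $\rho(Z_k)<4\delta$. Then $\Pp(k_*>J)\le\delta^{-1/2}e^{-J/(128d\kappa^2)}\le\delta$. Since $G1\le\rho\le1$, it follows that
\[
\E(\tau-\vartheta_J)\le\E\,\rho(Z_{\min\{J,k_*\}})\le5\delta,\qquad\E|X_\tau-Z_J|^2=2d\,\E(\tau-\vartheta_J)\le10d\delta .
\]
For general $\ell$, the density of $\Pp_z^\ell$ is at most $3\kappa\eta^{-4}$. The two expectations are then at most $15\kappa\eta^{16}$ and $30d\kappa\eta^{16}$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:restart}
Let $y\in\Gamma_\eta$ and $Z\in\Omega$ with $|Z-y|\le\eta^7$. Then the restart \eqref{eq:restart} satisfies the hypothesis of Lemma \ref{lem:leg}. For $|\phi|,|F|\le1$,
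\[
\Big|\E_{\hat z}^{\hat\ell}\Big[\phi(X_\tau)+\int_0^\tau F(X_t)\,dt\Big]-M\phi(y)-TF(y)\Big|\le Cd\kappa\eta .
\]
\end{lemma}

\begin{proof}
Write $\ell(x)=\ell_y(x)/\ell_y(0)=1-a\cdot x$. Since $\ell_y(0)\ge1/\kappa$, we have $|a|\le\kappa$. We claim that
\begin{equation}\label{eq:pinch}
0\le p(x)-a\cdot x\le4\kappa^3|x-y|^2/\eta\qquad\text{if }|x-y|\le1/(2\kappa).
\end{equation}
The lower bound holds because $\ell>0$ in $\Omega$. For the upper bound let $s=a\cdot x\ge1/2$. The point $x/s$ lies in the tangent hyperplane at $y$, at distance at most $2\kappa|x-y|/s$ from $y$. Its distance from the interior ball is therefore at most $2\kappa^2|x-y|^2/(s^2\eta)$. As $p$ is homogeneous and $\kappa$-Lipschitz, \eqref{eq:pinch} follows.

By \eqref{eq:pinch}, $|\hat a-a|\le18\sqrt d\,\kappa^3\eta^6\le\eta^5$. So $0\le\hat\ell-\ell\le2\eta^5$ and $0<\hat\ell\le3\kappa$ in $\Omega$. Moreover
\[
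\ell(\hat z)=(1-\eta^4)\ell(Z)+\eta^4\ge\eta^4 .
\]
This verifies the hypothesis of Lemma \ref{lem:leg}. By \eqref{eq:doob}, replacing $\hat\ell$ with $\ell$ changes the expectation by at most $C\eta$. Finally $|\hat z-y|\le2\eta^4$ and $\ell_y(\hat z)\ge\eta^4/\kappa$, so \eqref{eq:cont} gives the result.
\end{proof}

\subsection{Estimation of the bias}
We first show that the exact process rarely hits the boundary outside $\Gamma_\eta$, uniformly in the number of excursions.

\begin{lemma}\label{lem:bad}
If $\rho(x)\ge\theta$, then $\Pp_x(X_{\tau_j}\notin\Gamma_\eta)\le d\kappa\theta$ for all $j\ge1$.
\end{lemma}

\begin{proof}
For smooth $\phi\ge0$, Green's formula and $0\le G1\le\rho$ give
\[
\int_\Omega K\phi\,dx=-\int_\Gamma\phi\,\partial_{\bn}G1\,dS\le\int_\Gamma\phi\,dS .
\]
This inequality between measures extends to $\phi=\mathbf 1_{\Gamma\setminus\Gamma_\eta}$. Since $0\le K\phi\le1$, Lemma \ref{lem:geo} then gives $\|K\phi\|^2\le d^2\kappa^2\eta$. By \eqref{eq:chain} and Lemma \ref{lem:key}, the probability in question is $(2A-I)^{j-1}K\phi(x)$. The operator $2A-I$ is a contraction of $L^2$. So \eqref{eq:mean} bounds the probability by $\theta^{-d/2}d\kappa\eta^{1/2}=d\kappa\theta$.
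\end{proof}

\begin{lemma}\label{lem:bias}
We have $|\E\hat v(x)-\Delta u(x)|\le Q\theta$ if $\rho(x)\ge\theta$, and $|\E\hat u(x)-u(x)|\le Q\theta$ for all $x\in\R^d$.
\end{lemma}

\begin{proof}
Let $\rho(x)\ge\theta$. We couple the legs of $\hat v(x)$ with paths, one after another. If leg $j$ has been coupled as in Lemma \ref{lem:leg}, let $Y_{j+1}$ be the exit point of its path. Call the leg \emph{successful} if $Y_{j+1}\in\Gamma_\eta$ and its endpoint is within $\eta^7$ of $Y_{j+1}$. Leg $0$ can be coupled. By Lemma \ref{lem:restart}, so can every leg that follows a successful one.

Let $E_j$ be the event that legs $0,\dots,j-1$ are successful. Put $\hat\mu_j=\Pp(\{Y_j\in\cdot\}\cap E_j)$, and let $\mu_j$ be the law of $X_{\tau_j}$ under $\Pp_x$. Let $D_j$ be the total variation norm of $\hat\mu_j-\mu_j$. Lemmas \ref{lem:leg} and \ref{lem:bad} give $D_1\le Cd\kappa\theta$.

By Lemma \ref{lem:restart}, the law of $Y_{j+1}$ on $E_j$ is within $Cd\kappa\eta$ of $\hat\mu_jM$. It is therefore within $D_j+Cd\kappa\eta$ of $\mu_jM=\mu_{j+1}$. Restricting both measures to $\Gamma_\eta$ does not increase their distance, and it changes $\mu_{j+1}$ by at most $d\kappa\theta$. The condition on the endpoint removes mass at most $Cd\kappa\eta$. Thus $D_{j+1}\le D_j+Cd\kappa\theta$, and
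\[
\Pp(E_j^c)\le D_j\le Cjd\kappa\theta .
\]
On $E_j$, the conditional expectation of $F_j$ is within $Cd\kappa\eta$ of $Tf(Y_j)$. Off $E_j$ we use $|F_j|\le J$. Hence
\[
\Big|\E F_j-\int Tf\,d\mu_j\Big|\le(J+1)D_j+Cd\kappa\eta\le Q\theta\qquad(1\le j\le N).
\]
The score $F_0$ is covered by Lemma \ref{lem:leg}. It follows that $|\E\hat v(x)-v_N(x)|\le Q\theta$. Since $e^{-\gamma N/(2d)}\le\theta^2$, Theorem \ref{thm1} gives the first assertion.

Now let $x\in\Omega$ be arbitrary, and replace $\hat v$ by $v_N$ in the definition of $\hat u(x)$. If $r_k\ge\theta$, then $\rho(Z_k')\ge\theta$ and the bound just proved applies. If $r_k<\theta$, the $k$th term is at most $Q\theta$ both before and after the replacement. So the expectation changes by at most $Q\theta$. By Lemma \ref{lem:leg} with load $v_N/(N+1)$, the new expectation is within $Q\theta$ of $-Gv_N(x)=u_N(x)$. Theorem \ref{thm1} gives the second assertion.
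\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
\begin{proof}[Proof of Theorem \ref{thm2}]
We have $p(z)<s$ exactly when $z/s\in\Omega$. Bisection therefore evaluates an admissible $\hat p$ with $C\log(\kappa/\delta)$ membership tests. Take $\theta=(\eps/(d\kappa))^C$, with $C$ so large that the bias in Lemma \ref{lem:bias} is at most $\eps/2$. Then $Q\le(d\kappa L)^C$. Since $|\hat u|\le Q$, the average of $\lceil4Q^2\eps^{-2}\rceil$ independent copies of $\hat u(x)$ has the required accuracy and cost. For $\Delta u(x)$, use $\hat v$ with $\theta=(\eps\rho_0/(d\kappa))^C$.
\end{proof}

\section{Error bounds for networks and MIM}\label{se5}

\subsection{Bounds of the approximation error}
A \emph{random program} is a program whose constants are random variables. The following lemma converts one into a network and controls derivatives as well. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:net}
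Let $k\in\{0,2\}$ and $0<h<1/2$. Let $F\in C^k(\R^d)$ have weak partial derivatives of order $k+1$ bounded by $\Lambda_0$. Let $\hat F$ be a random program of length $m_0$ with $|\hat F|\le Q_0$ and $|\E\hat F-F|\le\Lambda_0h^{k+1}$ on $\R^d$. Then there is a network $\Phi$ with at most
\[
d^C\Big(1+\frac{Q_0}{\Lambda_0h^{k+1}}\Big)^2m_0\log(1/h)
\]
neurons such that $|\partial^\alpha(\Phi-F)|\le d^C\Lambda_0h$ on $[-1,1]^d$ for all $|\alpha|\le k$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $0<\eps'<1/2$, $\theta=(\eps'/(d\kappa))^C$ and $Q'=(d\kappa\log(d\kappa/\eps'))^C$. In the algorithm, take $\hat p$ to be a program. Replace $f$ by a program that is within $\eps'/(C\kappa^2)$ of it, truncated to $[-1,1]$. By linearity and \eqref{eq:apriori}, this changes $u$ by at most $\eps'/2$.

Once the random draws are regarded as constants, the algorithm uses only sums, products and comparisons. So Lemma \ref{lem:bias} provides a random program $\hat u$ with
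\begin{equation}\label{eq:program}
\begin{gathered}
|\hat u|\le Q'\quad\text{and}\quad|\E\hat u-u|\le\eps'\quad\text{on }\R^d,\\
\operatorname{length}(\hat u)\le Q'\Big[m_\Omega\big((\eps'/(d\kappa))^{Cd}\big)+m_f\big(\eps'/(C\kappa^2)\big)\Big].
\end{gathered}
\end{equation}
By \eqref{eq:apriori}, $u$ is Lipschitz on $\R^d$ with constant $\Lambda_0=Cd^2\kappa^2$. Apply Lemma \ref{lem:net} with $k=0$ and $\eps'=\Lambda_0h=\eps d^{-C}$.
\end{proof}

For MIM we need smooth substitutes for $u$ and $\Delta u$. The mixed formulation lets us treat them differently. We dilate $u$ inward, which preserves the boundary conditions, and we dilate $\Delta u$ outward, which approximately preserves the equation.

\begin{lemma}\label{lem:pair}
Let $f$ be $1$-Lipschitz. There are $U\in C_c^\infty(\Omega)$, $V\in C^\infty(\R^d)$ and $\Lambda_0=(d\kappa/\eps)^C$ such that
\[
\|\Delta U-\Delta u\|+\|V-\Delta u\|+\|\Delta V-f\|\le\eps ,
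\]
and all partial derivatives of $U$ and $V$ of order at most $3$ are bounded by $\Lambda_0$. Each of $U,V$ has the form $x\mapsto\E[\omega\,u(c(x-\xi))]$, with a constant $c$ and random variables $\xi,\omega$ such that $|\omega|\le\Lambda_0$.
\end{lemma}

\begin{proof}
Let $0<t\le1/(36d)$ and $s=1-t$. Let $\zeta$ be a product mollifier supported in the cube of half side $t/(4\kappa\sqrt d)$. Then $\int|\partial^\alpha\zeta|\le(C\kappa\sqrt d/t)^{|\alpha|}$ for $|\alpha|\le5$. Put
\[
U=s^2\,\zeta*u(\cdot/s),\qquad V=s^{-2}(\Delta\zeta)*u(s\,\cdot).
\]
We have $p\le s+t/4<1$ on the support of $U$. Let $v=\Delta u$, extended by zero. Then $\Delta U=\zeta*v(\cdot/s)$ and $V=\zeta*v(s\,\cdot)$. Since $s(1+t/4)<1$, we also have $\Delta V=s^2\zeta*f(s\,\cdot)$ in $\Omega$. Hence $|\Delta V-f|\le Ct$ there.

Both $\Delta U$ and $V$ are averages of functions $v\circ\Pi$. Here $\Pi$ is affine with Jacobian at least $1/2$, and $|\Pi x-x|\le3t$ in $\Omega$. Where $\rho\ge\sqrt t$, \eqref{eq:apriori} gives $|v\circ\Pi-v|\le Cd^2\kappa^2t^{3/8}$. By \eqref{eq:apriori} and Lemma \ref{lem:geo}, the rest of $\Omega$ contributes to $\|v\circ\Pi-v\|^2$ at most
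\[
\frac C{|\Omega|}\int_{\{0<\rho<2\sqrt t\}}v^2\,dx\le Cd\kappa^5t^{1/4}.
\]
The choice $t=(\eps/(d\kappa))^C$ gives the error bound. The other assertions follow from $|u|\le C\kappa^2$ and the bounds on $\zeta$.
\end{proof}

\subsection{Stability}
From now on $U,V,\Lambda_0$ are those of Lemma \ref{lem:pair}. We fix $C_1\ge1$ so that $\Lambda=(d\kappa/\eps)^{C_1}\ge d\Lambda_0+1$, and we take $\lambda=\Lambda^4$. As in \cite{BGL}, stability comes from Green's formula and the a priori bound on the networks. The large penalty absorbs that bound.

\begin{lemma}\label{lem:stab}
If $\varphi_0,\varphi_1\in\mathcal F_m(\Lambda)$, then $\mathcal E(\varphi_0,\varphi_1)\le C\big(\mathcal L(\varphi_0,\varphi_1)+\eps^2\big)$.
\end{lemma}

\begin{proof}
Put $\psi_0=\varphi_0-U$, $\psi_1=\varphi_1-V$ and
\[
R=\|\Delta\psi_1\|+\|\Delta\psi_0-\psi_1\|\le2\sqrt{\mathcal L}+\eps .
\]
Near $\Gamma$ we have $\psi_0=\varphi_0$. Each boundary integrand below is a product of $\psi_0$ or $\partial_{\bn}\psi_0$ with a factor bounded by $2\Lambda$. Since $S(\Gamma)\le d\kappa|\Omega|$, each boundary integral, divided by $|\Omega|$, is at most
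\[
b:=2d\kappa\Lambda\sqrt{\mathcal L/\lambda}\le2\eps\sqrt{\mathcal L}.
\]
Integration by parts in $(\psi_1,\Delta\psi_0)$, in $(\psi_0,\Delta\psi_0)$ and in $(1,\dv(x\psi_0^2))$ gives
\begin{gather*}
\|\psi_1\|^2\le R(\|\psi_0\|+\|\psi_1\|)+2b,\qquad
\|\nabla\psi_0\|^2\le\|\psi_0\|(\|\psi_1\|+R)+b,\\
d\|\psi_0\|^2\le2\|\psi_0\|\|\nabla\psi_0\|+b .
\end{gather*}
The third inequality yields $\|\psi_0\|^2\le\|\nabla\psi_0\|^2+b$. The second then yields $\|\psi_0\|^2\le(\|\psi_1\|+R)^2+4b$. Inserting this in the first, we obtain
\[
\|\psi_0\|^2+\|\nabla\psi_0\|^2+\|\Delta\psi_0\|^2+\|\psi_1\|^2\le C(R^2+b)\le C(\mathcal L+\eps^2).
\]
Finally, $U-u\in H_0^2(\Omega)$, so the same integrations by parts give $\|U-u\|\le\|\nabla(U-u)\|\le\|\Delta(U-u)\|\le\eps$. The triangle inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}
\begin{proof}[Proof of Theorem \ref{thm4}]
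We use the decomposition
\begin{equation}\label{eq:decomp}
\mathcal L(\varphi_0^*,\varphi_1^*)\le\inf_{\mathcal F_m(\Lambda)^2}\mathcal L+2\sup_{\mathcal F_m(\Lambda)^2}|\mathcal L-\mathcal L_n|+\eps^2 .
\end{equation}

\emph{Approximation error.} Let $h=\Lambda^{-C}$, and take $\hat u$ from \eqref{eq:program} with $\eps'=h^3$. Substituting $\hat u$ for $u$ in the formulas of Lemma \ref{lem:pair} gives random programs for $U$ and $V$ with bias at most $\Lambda_0h^3$. Lemma \ref{lem:net} with $k=2$ turns them into networks $\Phi_0$ and $\Phi_1$. If $C$ is large, their values, gradients and Laplacians are within $\Lambda^{-3}$ of those of $U$ and $V$ on $\overline\Omega$. If $C_2$ is large, they have at most $m$ neurons. So they belong to $\mathcal F_m(\Lambda)$, and
\[
\mathcal L(\Phi_0,\Phi_1)\le C(\eps^2+\lambda\Lambda^{-6})\le C\eps^2 .
\]

\emph{Generalization error.} We use two standard results.
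\begin{itemize}
\item If membership in a family of sets with $P$ real parameters is decided by $T_0$ arithmetic operations and comparisons, the family has VC dimension at most $CPT_0$ \cite[Thm.~2.3]{GJ}.
\item If a class of functions is bounded by $B$ and its subgraphs have VC dimension $D$, the expected uniform deviation of its $n$-point empirical means is at most $CB\sqrt{D/n}$ \cite[Thms.~2.6.7 and 2.14.1]{VW}.
\end{itemize}
A pair of networks has at most $C(m+d)^2$ parameters. By the chain rule, the integrands of \eqref{eq:loss} are evaluated with $Cd(m+d)^2$ operations, if $f(x)$ and $\bn(x)$ are treated as further inputs. They are bounded by $C\Lambda^6$. They are also continuous in the parameters, so the supremum may be taken over a countable subclass. As $m\ge\Lambda\ge d/\eps$, we obtain
\[
\E\sup_{\mathcal F_m(\Lambda)^2}|\mathcal L-\mathcal L_n|\le m^Cn^{-1/2}\le\eps^2
\]
for large $C_3$.

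By \eqref{eq:decomp}, $\E\,\mathcal L(\varphi_0^*,\varphi_1^*)\le C\eps^2$. Lemma \ref{lem:stab} now proves the theorem.
\end{proof}

\section{Conclusion}
On a convex domain, the clamped condition is enforced by an alternating sequence of Brownian excursions. The resulting formula solves the biharmonic problem at polynomial cost in every dimension. It also shows that MIM with deep networks needs only polynomially many neurons and samples when the data have polynomial complexity.

We have not optimized the exponents. Theorem \ref{thm4} concerns near-minimizers of the empirical loss and does not say that a training algorithm finds one. We make no claim for shallow networks. Convexity is what makes $M$ a positive operator, and we do not know whether polynomial cost is possible on smooth nonconvex domains or for higher powers of the Laplacian.

\appendix
\section{Proof of Lemma \ref{lem:net}}\label{app}
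The proof combines three known devices. Randomness is removed by a union bound, as in \cite{Adl,BCLPZ}. Periodic functions are computed by folding, as in \cite{Tel}. Local polynomials are joined over shifted grids, as in \cite{YZ}; we use only $d+1$ grids.

We have $s^3=\sigma(s)-\sigma(-s)$ and $6s^2=(s+1)^3-(s-1)^3-2$. So a bounded number of neurons multiplies two numbers exactly. The function
\[
\chi(s)=\tfrac16\big(\sigma(3s)-3\sigma(3s-1)+3\sigma(3s-2)-\sigma(3s-3)\big)
\]
is nondecreasing and of class $C^2$. It equals $0$ for $s\le0$ and $1$ for $s\ge1$.

\medskip
\emph{Step 1: values on a grid.} Let $\mathcal G=\frac h{d+1}\mathbb Z^d\cap[-4,4]^d$, so that $\log|\mathcal G|\le Cd\log(d/h)$. Average
\[
Cd\log(d/h)\Big(1+\frac{Q_0}{\Lambda_0h^{k+1}}\Big)^2
\]
independent copies of $\hat F$. By Hoeffding's inequality and a union bound, some realization of the average is within $2\Lambda_0h^{k+1}$ of $F$ on all of $\mathcal G$. Fix it.

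On inputs from $\mathcal G$, only finitely many numbers occur as arguments of comparisons. Let $s_*>0$ be a lower bound for the positive ones, and replace each $\mathbf 1_{\{s>0\}}$ by $\chi(s/s_*)$. This gives a network $\Psi$, with a bounded number of neurons per variable, such that $|\Psi-F|\le2\Lambda_0h^{k+1}$ on $\mathcal G$.

\medskip
\emph{Step 2: rounding and cutoffs.} Let $a=h/(4(d+1))$, and let $\mathcal Z_j=h(\mathbb Z+\frac j{d+1})$ for $0\le j\le d$. Fix $j$, a point $c_0\in\mathcal Z_j\cap[-2,-1)$, and the least integer $I$ with $2^Ih\ge4$. For $s\in[-1,1]$ and $1\le i\le I$ put
\[
c_i=c_{i-1}+2^{I-i}h\,\chi\big((s-c_{i-1}-2^{I-i}h)/a\big).
\]
If $\dist(s,\mathcal Z_j)\ge a$, this is an exact binary search. In that case $q_j(s):=c_I$ is the largest point of $\mathcal Z_j$ below $s$.

Next let $g(t)=t\,(\chi(t/a)-\chi(-t/a))$. Then $0\le g(t)\le|t|$, and $g(t)=|t|$ for $|t|\ge a$. Put $s_0=s-c_0$ and $s_i=g(s_{i-1}-2^{I-i}h)$. By induction, $s_i\in[0,2^{I-i}h]$, and $\max\{a,\dist(s_i,h\mathbb Z)\}$ does not depend on $i$. Therefore
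\[
\zeta_j(s):=\chi\Big(\frac{s_I}a-1\Big)\,\chi\Big(\frac{h-s_I}a-1\Big)=\chi\Big(\frac{\dist(s,\mathcal Z_j)}a-1\Big)\qquad\text{for all }s\in[-1,1].
\]
Both $q_j$ and $\zeta_j$ are networks with at most $C\log(1/h)$ neurons.

\medskip
\emph{Step 3: joining.} For $x\in[-1,1]^d$ put $q_j(x)=(q_j(x_i))_{i\le d}$ and
\[
\bar\zeta_j(x)=\prod_{i=1}^d\zeta_j(x_i),\qquad\pi_j=\bar\zeta_j\prod_{l<j}(1-\bar\zeta_l).
\]
Each coordinate of $x$ is at distance less than $2a$ from at most one of the $d+1$ lattices. So $\bar\zeta_j(x)=1$ for some $j$, and $\sum_j\pi_j=1$. Moreover $|\partial^\alpha\pi_j|\le d^Ch^{-|\alpha|}$ for $|\alpha|\le2$, and all these derivatives vanish where $\bar\zeta_j=0$.

Let $P_j(x)$ be the Taylor polynomial of $F$ of degree $k$ about $q_j(x)$, evaluated at $x$, with two changes. The value of $F$ is replaced by that of $\Psi$, and the derivatives of $F$ are replaced by central differences of $\Psi$ with step $h$. Then $P_j$ is a network containing at most $Cd^2$ copies of $\Psi$.

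Where $\bar\zeta_j\ne0$, the map $q_j$ is locally constant, $|x-q_j(x)|_\infty\le h$, and $\Psi$ is evaluated only on $\mathcal G$. Taylor's theorem gives there
\[
|\partial^\alpha(P_j-F)|\le d^C\Lambda_0h^{k+1-|\alpha|}\qquad(|\alpha|\le k).
\]
Put $\Phi=\sum_j\pi_jP_j$. This network has the stated size. Since $\Phi-F=\sum_j\pi_j(P_j-F)$, the product rule gives the stated error. \qed

\end{document}
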